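# MODIFIED COMPLETE EXPECTED IMPROVEMENT NEEDS A QUADRATIC BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified complete expected improvement (mCEI) algorithm for ranking and selection consults its improvement criterion only when a test on the sample counts fails. This test makes the allocation converge to the rate-optimal static one. We determine what it costs. With $M$ alternatives and a fixed optimality gap, the test can reduce mCEI to greedy sampling for order $M^2$ steps. For every target error below an explicit threshold, the worst-case budget is $\Theta(M^2)$. In the slippage configuration, the probability of incorrect selection after $n\gg M^2$ samples is $(M/\sqrt n)^{1+o(1)}$, uniformly in $M\ge3$. We also give a different test, free of tuning, which keeps the optimal limiting allocation and needs a budget only linear in $M$.

*Keywords:* Ranking and selection; expected improvement; sample optimality; random walk

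2020 Mathematics Subject Classification: Primary 62F07; Secondary 60G50, 93E35

## 1. Introduction

Ranking and selection (R&S) concerns $M$ alternatives with unknown values $\mu_1,\dots,\mu_M$. Sampling alternative $j$ returns an independent $\mathcal N(\mu_j,\lambda_j^2)$ observation. The goal is to find the alternative with the largest value, which we label 1, using $n$ samples in total. Glynn and Juneja [5] showed that the fixed proportions $\alpha_j$ with the best error exponent are characterized by

$$\Big(\frac{\alpha_1}{\lambda_1}\Big)^2=\sum_{j\ge2}\Big(\frac{\alpha_j}{\lambda_j}\Big)^2,\qquad \frac{(\mu_1-\mu_j)^2}{\lambda_1^2/\alpha_1+\lambda_j^2/\alpha_j}\ \text{ is the same for all } j\ge2. \tag{1.1}$$

Chen and Ryzhov [2] proved that these proportions can be learned without tuning. Their mCEI algorithm first applies a *balance test*, which is the first condition of (1.1) evaluated at the current sample counts. If the alternative with the largest sample mean, the *leader*, has too few samples, it is sampled. Otherwise the complete expected improvement (CEI) criterion of Salemi *et al.* [14] chooses among the other alternatives. Tests of this kind have since been used in [1] and [3].

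The analysis in [2] begins once the leader has settled on alternative 1. From then on, the test can hold only a bounded number of times in a row [2, Lemma 4.3]. We ask about the earlier period: *how long can the balance test keep CEI from being used, and what does this cost?* Samples given to one leader count against all later leaders, so the test can sustain itself.

Our main contribution is an answer with matching upper and lower bounds. For budgets between orders $M\log M$ and $M^2$, the worst-case error probability of mCEI stays at the level of the greedy procedure. A budget of order $M^2$ is necessary and sufficient to go below that level. When the suboptimal values are equal, the budget for error $\varepsilon$ is $M^2\varepsilon^{-2+o(1)}$. One factor of $M$ is due to the test alone, and we remove it by keeping separate counts for each leader.

The closest work is that of Li, Fan and Hong [9], who computed the limiting error of the greedy procedure. We use their idea of following the minimum of each running mean. Hong, Jiang and Zhong [7] showed that allocations based on static optimization need a budget of at least order $M\log M$. Linear budgets are attained in [4], [7] and [9], by procedures that do not target (1.1). Qin and You [12] reported numerical evidence of linear scaling for certain top-two methods. We know of no earlier proof that a tuning-free procedure both converges to (1.1) and has a linear budget.

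For fixed $M$, Wu and Zhou [17] proved that some budget allocation methods have subexponential error. Li and Wan [10] showed that every consistent procedure converging to (1.1) has error exponent zero when two suboptimal values tie. Nguyen and Dam [11] gave a polynomial tail bound, with instance-dependent constants, for the settling time of a Bernoulli top-two rule. Our bounds identify both the polynomial exponent and the dependence on $M$ for mCEI.

## 2. Preliminaries

Throughout, $M\ge3$. Except in Theorem 3.3(i), the variances are known and equal, and we scale them to 1. Fix $\Delta>0$. After a translation, the problems with optimality gap at least $\Delta$ form the set

$$\mathcal P_M=\{\mu:\ \mu_1=\Delta,\ \mu_j\le0\text{ for }j\ge2\}.$$

The *slippage configuration* is $\mu^{\rm sl}=(\Delta,0,\dots,0)$. The letters $c,C$ denote positive constants that depend at most on $\Delta$ and may change from line to line.

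The mean of the first $i$ observations of alternative $j$ is $X_j(i)=\mu_j+S_j(i)/i$, where the $S_j$ are independent copies of a standard Gaussian random walk $S$. As with the noninformative prior of [2], every alternative is first sampled once. At stage $t\ge M$, alternative $j$ has $N_j=N_j(t)$ samples and mean $\theta_j=X_j(N_j)$, and $\sum_jN_j=t$. The leader $b=b_t=\arg\max_j\theta_j$ is almost surely unique.

For $j\ne b$, the CEI criterion is

$$v_j=g\Big(\sqrt{\lambda_j^2/N_j+\lambda_b^2/N_b},\ \theta_b-\theta_j\Big),\qquad g(\sigma,d)=\mathbb E(\sigma Z-d)^+=\sigma f(-d/\sigma),$$

where $Z$ is standard normal and $f(z)=z\Phi(z)+\phi(z)$. We call $w=w_t=\arg\max_{j\ne b}v_j$ the *challenger*. The function $g$ increases in $\sigma$ and decreases in $d$. Since $f(-z)=\int_0^\infty y\phi(z+y)\,dy$,

$$c\,\phi(z)(1+z)^{-2}\le f(-z)\le\phi(z),\qquad z\ge0. \tag{2.1}$$

We will use the exponential martingale bound

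$$\mathbb P\big(S(i)/i\ge y\text{ for some }i\ge r\big)\le e^{-ry^2/2},\qquad y\ge0, \tag{2.2}$$

and the classical formula ([15, Chapter VIII]; see also [9, Lemma 2])

$$p(y):=\mathbb P\Big(\inf_{i\ge1}\frac{S(i)}i<-y\Big)=1-\exp\Big(-\sum_{i\ge1}\frac{\Phi(-y\sqrt i)}{i}\Big)\in(0,1),\qquad y>0. \tag{2.3}$$

The function $p$ is continuous. By [9], $p(\Delta)$ is the limiting error of the greedy procedure, which always samples the leader, in the slippage configuration. For example, $p(0.2)\approx0.75$.

We also use Harris's inequality [6]: for independent variables, two increasing functions are nonnegatively correlated.

## 3. Algorithms and main results

**Algorithm 3.1.** (*mCEI* [2].) At each stage, sample $b$ if

$$(N_b/\lambda_b)^2<\sum_{j\ne b}(N_j/\lambda_j)^2, \tag{3.1}$$

and sample $w$ otherwise.

A stage at which (3.1) fails is called a *CEI stage*. Let $e_n(\mu)=\mathbb P(b_n\ne1)$ under mCEI, and let $\bar e_{n,M}=\sup_{\mu\in\mathcal P_M}e_n(\mu)$.

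**Theorem 3.1.** (Worst-case budget.) *There is a constant $C_0=C_0(\Delta)$ such that the following hold.*

(i) *If $M\to\infty$ and $n\ge C_0M\log M$, then $\limsup\bar e_{n,M}\le p(\Delta)$. If also $n=o(M^2)$, then $e_n(\mu^{\rm sl})\to p(\Delta)$.*

(ii) *For each $\varepsilon>0$ there is $A=A(\varepsilon,\Delta)$ such that $\bar e_{n,M}\le\varepsilon$ whenever $n\ge AM^2$.*

*Consequently, the smallest budget beyond which $\bar e_{n,M}\le\varepsilon$ is $O(M\log M)$ for $\varepsilon>p(\Delta)$, and is $\Theta(M^2)$ for $0<\varepsilon<p(\Delta)$.*

By comparison, equal allocation has error at most $M\exp(-\lfloor n/M\rfloor\Delta^2/4)$.

The following heuristic explains the exponent 2. Suppose that alternative 1 starts badly, and that greedy sampling has lowered the leading mean to a small level $y>0$. Each count is then a first passage time, with a tail of order $i^{-1/2}$ up to $i\approx y^{-2}$. The right side of (3.1) is about $My^{-3}$, while the largest squared count is about $y^{-4}$. The test therefore holds until $y\approx1/M$, by which time about $M/y\approx M^2$ samples have been spent.

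**Theorem 3.2.** (Error probability.) *Let $u=\min\{1,M/\sqrt n\}$ and $L=\log(e/u)$. For all $n\ge M\ge3$,*

$$u\,e^{-C\sqrt L}\le e_n(\mu^{\rm sl})\le C\,uL .$$

*More generally, suppose that $\mu\in\mathcal P_M$ has $\mu_2=0$, and that $k\ge2$ suboptimal values lie in $[-n^{-1/2},0]$. Then the lower bound holds for $e_n(\mu)$ with $u=\min\{1,k/\sqrt n\}$. It even holds for the probability that alternative 1 never leads up to stage $n$.*

Exact ties are therefore not needed. For the distinct values $\mu_j=-((j-2)/M)^\gamma$, $j\ge2$, with $\gamma>1$, the error stays bounded away from zero up to $n=M^{2\gamma/(\gamma+1)}$.

We now change the test. Let $K_{b,j}$ be the number of past stages at which $b$ was the leader and $j\neq b$ was sampled. Counts specific to each leader were used in [8] to track a prescribed proportion; here they are used to learn the proportion.

**Algorithm 3.2.** (*CEI with separate counts.*) At each stage, sample $b$ if

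$$(N_b/\lambda_b)^2<\max\Big\{(N_w/\lambda_w)^2,\ \sum_{j\ne b}(K_{b,j}/\lambda_j)^2\Big\}, \tag{3.2}$$

and sample $w$ otherwise.

**Theorem 3.3.** (Linear budget.) *Under Algorithm 3.2, the following hold.*

(i) *For arbitrary known variances and a unique best alternative, the proportions $N_j(n)/n$ converge almost surely to the solution of (1.1).*

(ii) *For unit variances, $\mu\in\mathcal P_M$ and $n\ge M$, the alternative that has led most often up to stage $n$ is incorrect with probability at most $C\sqrt{M/n}$. If $n\ge C_0M\log M$, the same bound holds for $b_n$.*

By the last sentence of Theorem 3.2, selecting the most frequent leader would not make the budget of mCEI subquadratic for small target errors.

## 4. Proofs of the main results

We first state five lemmas, which are proved in Appendix A.

For an integer $m\ge1$, let $\ell_m=\inf_{i\ge m}S(i)/i$. Almost surely, this infimum is negative and is attained at a unique index $R^{(m)}\ge m$.

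**Lemma 4.1.** *For all $y,r>0$,*

(a) $\mathbb P(\ell_m\ge-y)\le Cy\sqrt m$;

(b) $\mathbb P(R^{(m)}>r)\le C\sqrt{m/r}$;

(c) *the event $\{S(i)/i\ge S(m)/m\text{ for all }i\le m\}$ has probability $1/m$ and is independent of $(S(i))_{i\ge m}$.*

The next bound involves no factor of $M$, because only a few alternatives can have large counts.

**Lemma 4.2.** *For any adaptive policy and any $r\ge1$, $Q\ge1$, $x\ge0$,*

$$\mathbb P\Big(\exists\,t,j:\ N_j(t)\le r,\ \ \sum_iN_i(t)^2\le Qr^2,\ \ |S_j(N_j(t))|>x\sqrt r\Big)\le CQe^{-cx^2}.$$

When (3.1) fails, $\sum_iN_i^2\le2N_b^2$. Hence, for $\mu\in\mathcal P_M$,

$$\mathbb P\big(\exists\,t:\ (3.1)\text{ fails},\ b\ne1,\ r\le N_b<2r,\ \theta_b>x/\sqrt r\big)\le Ce^{-cx^2}. \tag{4.1}$$

**Lemma 4.3.** *Let $\mu\in\mathcal P_M$ have $k\ge1$ suboptimal values in $[-n^{-1/2},0]$. Let the integer $m\ge1$ and the number $z\ge0$ satisfy $\mathbb P(S(i)\ge-z\sqrt i\text{ for all }i<m)\ge\frac12$. Put $q_r=k\sqrt{\min\{m,r\}/r}$.*

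*Under any adaptive policy, the following holds outside an event of probability at most $C\sum_rq_r^{-c}$, where the sum is over $r\in\{1,2,4,\dots\}$ with $r\le n$. At every stage $t\le n$ at which (3.1) fails and $b\ne1$, some $j\notin\{1,b\}$ satisfies*

$$N_j<\min\{m,N_b\},\qquad\theta_b-\theta_j\le z/\sqrt{N_j}.$$

For the upper bounds, take $\mu\in\mathcal P_M$ and $h=\Delta/2$. With $\sup\emptyset=0$, define

$$\rho_1=\sup\{i:X_1(i)\le h\},\qquad \rho_j=\sup\{i:X_j(i)\ge h\}\quad(j\ge2),\qquad\tau=\inf\{t\ge M:N_1(t)>\rho_1\}.$$

By (2.2), $\mathbb P(\rho_j\ge s)\le e^{-sh^2/2}$ for every $j$.

**Lemma 4.4.** *There is a random variable $\xi\ge\max\{1,\rho_1\}$, determined by $S_1$ and $\Delta$, with $\mathbb E\sqrt\xi\le C$ and the following property. Whenever $b\ne1$ and $\theta_b\le h$, we have $\min\{N_b,N_w\}\le\xi$.*

Both algorithms sample the challenger only if $N_w\le N_b$. Both sample an alternative $j$ only if $N_j^2\le\sum_{i\ne j}N_i^2$. Therefore, at all stages,

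$$N_j(t)\le1+\sum_{i\ne j}N_i(t),\qquad\text{that is,}\qquad N_j(t)\le(t+1)/2. \tag{4.2}$$

**Lemma 4.5.** *There is $C_0$ such that, under either algorithm, $\mathbb P(b_n\ne1)\le\mathbb P(\tau>n/8)+Cn^{-3}$ for all $\mu\in\mathcal P_M$ and $n\ge C_0M\log M$.*

### 4.1. Proof of Theorem 3.1

*Step 1: the lower bound in (i).* Take $\mu=\mu^{\rm sl}$, and apply Lemma 4.3 with $m=1$ and $k=M-1$. Its conclusion $N_j<1$ is impossible. So, outside an event of probability $C(\sqrt n/M)^c\to0$, no CEI stage up to $n$ has a suboptimal leader. We exclude that event. Alternative 1 is then sampled only when it leads.

Fix a path of $X_1$ with negative infimum, and let $i_0$ be the first index with $X_1(i_0)<0$. By (2.3), with conditional probability tending to 1, some $j\ge2$ has $\inf_iX_j(i)>X_1(i_0)$. In that case alternative 1 cannot lead when $N_1=i_0$, so $b_n=1$ forces $N_1(n)<i_0$.

Suppose that $N_1(n)<i_0$. Then the leading mean has always been at least $\eta=\min_{i<i_0}X_1(i)>0$. A CEI stage requires $N_b\ge\sqrt{M-1}$, so for large $M$ there has been no CEI stage at all. Hence

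$$n\le i_0+\sum_{j\ge2}\inf\{i:X_j(i)<\eta\}.$$

The summands have finite mean by (2.2), so this has conditional probability $O(M/n)\to0$. Bounded convergence gives $\liminf e_n(\mu^{\rm sl})\ge p(\Delta)$. This step does not depend on how the challenger is chosen.

*Step 2: CEI samples only small counts before $\tau$.* Let $\mu\in\mathcal P_M$ and $s\ge1$, and define

$$E_s=\big\{\rho_j<\max\{s,\sqrt{M-1}\}\text{ for all }j\ge2\big\},\qquad m=\lfloor\max\{\xi,s\}\rfloor+1 .$$

Then $\mathbb P(E_s^c)\le M\exp(-h^2(s+\sqrt{M-1})/4)\le Ce^{-cs}$. The variable $m$ is independent of $S_2,\dots,S_M$.

On $E_s$, consider a CEI stage $t<\tau$, at which $N_w\le N_b$. There are three cases.

- If $b=1$, then $N_w\le\rho_1\le\xi$.
- If $b\ne1$ and $\theta_b\le h$, then $N_w\le\xi$ by Lemma 4.4.
- If $b\ne1$ and $\theta_b>h$, then $\sqrt{M-1}\le N_b\le\rho_b$, so $N_w\le\rho_b<s$.

Thus, on $E_s$,

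$$\text{before }\tau,\text{ an alternative with at least }m\text{ samples is sampled only when it leads.} \tag{4.3}$$

*Step 3: the upper bound in (i).* Fix a path of $X_1$ with infimum $\eta>0$. On $E_s$, (4.3) gives

$$\tau\le m+\sum_{j\ge2}\inf\{i\ge m:S_j(i)/i<\eta\}.$$

The summands have finite conditional mean and do not depend on $\mu$. Since $n/M\to\infty$, Markov's inequality and bounded convergence give

$$\limsup\ \sup_{\mu\in\mathcal P_M}\mathbb P(\tau>n/8)\le p(\Delta)+Ce^{-cs}.$$

Letting $s\to\infty$ and applying Lemma 4.5 completes the proof of (i).

*Step 4: the proof of (ii).* For $j\ge2$, let $F_j=\inf_{i\ge m}X_j(i)$, and let $R_j\ge m$ be the index at which it is attained. Put $U=m+\sum_{j\ge2}R_j\le2\sum_{j\ge2}R_j$. By Lemma 4.1(b),

$$\mathbb P(U\ge y\mid m)\le\sum_{j\ge2}\mathbb E\big(\min\{1,2R_j/y\}\mid m\big)\le CM\sqrt{m/y}. \tag{4.4}$$

Fix $n\ge M$ and work on $E_s\cap\{\tau\ge n\}$, where $N_1(n)\le\rho_1+1\le m$. Let $a_1,\dots,a_J$ be the suboptimal alternatives with $N_j(n)>R_j$. Order them by the stages $t_1<\dots<t_J$ at which they were sampled while having $R_j$ samples, and put $t_{J+1}=n$.

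By (4.3), $a_{l+1}$ leads at stage $t_{l+1}$, with mean $F_{a_{l+1}}$. Its mean never again falls below this value. The alternative $a_l$ therefore never leads again, and by (4.3) it is not sampled again before $n$. Writing $n_l=N_{a_l}(n)$, we obtain

$$n_l=N_{a_l}(t_{l+1})\quad(l\le J),\qquad X_{a_l}(n_l)<F_{a_{l+1}}\quad(l<J). \tag{4.5}$$

At stage $t_{l+1}$, the alternatives other than $a_1,\dots,a_l$ have at most $U$ samples in total. So (4.2) gives $n_l\le1+U+\sum_{l'<l}n_{l'}$, and by induction

$$n\le U+\sum_{l\le J}n_l\le2^J(1+U). \tag{4.6}$$

It remains to bound $J$ independently of $M$. Call $j\ge2$ *regular* if $X_j(i)\ge X_j(m)$ for all $i\le m$. The mean of a regular alternative $j$ is always at least $F_j$. Each $a_l$ has led with mean $F_{a_l}$, so $F_{a_l}\ge F_j$ for every regular $j$. Thus $J>l$ implies that none of the $l$ alternatives with the largest $F_j$ is regular. Given $m$, this has probability $(1-1/m)^l$ by Lemma 4.1(c).

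Combining this with (4.4) and (4.6), for all $l$ and all $n\ge2^{l+1}$,

$$\mathbb P(\tau\ge n)\le Ce^{-cs}+\mathbb E\big[(1-1/m)^l\big]+C\,2^{l/2}\,\mathbb E[\sqrt m]\,\frac M{\sqrt n}.$$

The law of $m$ depends only on $s$ and $\Delta$. Choose $s$ large, then $l$, then $n/M^2$. Lemma 4.5 now gives (ii).

Finally, let $\varepsilon<p(\Delta)$. If the required budget were $o(M^2)$ along a subsequence, then taking $n$ to be the larger of that budget and $\lceil M^{3/2}\rceil$ would contradict (i). The other consequences are immediate. □

### 4.2. Proof of Theorem 3.2

*Upper bound.* We continue Step 4 with $\mu=\mu^{\rm sl}$, so that every $F_j$ is negative. By (4.2), $n_J\le(n+1)/2$. Hence, on $E_s\cap\{\tau\ge n\}$,

$$U+\sum_{l<J}n_l\ge n/4. \tag{4.7}$$

Apply Lemma 4.2 to each power of two $r\le2n$, with $Q=(2n/r)^2$ and $cx^2=L+3\log(2n/r)$. The failure probabilities sum to at most $Ce^{-L}$. Outside this event,

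$$S_j(N_j(n))^2\le CN_j(n)\big(L+\log(n/N_j(n))\big)\qquad\text{for all }j.$$

Put $\omega=n_l/n$ for $l<J$. By (4.5),

$$n\omega F_{a_{l+1}}^2\le C(L+\log(1/\omega))\le CL\omega^{-1/2}.$$

With $y_0=C\sqrt{L/n}$, it follows that

$$\frac1n\sum_{l<J}n_l\le\sum_{j\ge2}\min\big\{1,(y_0/|F_j|)^{4/3}\big\}.$$

Given $m$, Lemma 4.1(a) bounds the mean of each term on the right by $C\int_0^1y_0\omega^{-3/4}\sqrt m\,d\omega\le Cy_0\sqrt m$. Markov's inequality, (4.4) and (4.7) give

$$\mathbb P(\tau\ge n)\le Ce^{-cs}+Ce^{-L}+CM\sqrt{L/n}\;\mathbb E\sqrt m .$$

Take $s=CL$ with $C$ large. Then $\mathbb E\sqrt m\le C\sqrt L$, and so $\mathbb P(\tau\ge n)\le CuL$.

For small $u$, the condition of Lemma 4.5 holds, and we apply the last estimate with $\lceil n/8\rceil$ in place of $n$. For other $u$, the bound is trivial.

*Lower bound.* We prove the general statement. The slippage case follows with $k=M-1\ge2M/3$.

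Consider a *reference run* in which $\theta_1=-\infty$ and $v_1=0$, so that $N_1$ remains 1. This is an adaptive policy that depends only on $S_2,\dots,S_M$. Set

$$H=C_1e^{\sqrt L},\qquad m=\lceil H^2/u^2\rceil,\qquad z=C_2L^{1/4},$$

where we choose $C_1$ large and then $C_2$ large. A maximal inequality on dyadic blocks gives

$$\mathbb P\big(|S(i)|>z\sqrt i\text{ for some }i\le m\big)\le2(1+\log_2m)e^{-z^2/4}\le1/16. \tag{4.8}$$

We claim that, with probability at least $3/4$, every CEI stage $t\le n$ of the reference run has some $j\notin\{1,b\}$ with

$$N_j\le\min\{m,N_b\},\qquad\theta_b-\theta_j\le4z/\sqrt{N_j}. \tag{4.9}$$

Note that $k/u\ge\sqrt n$. If $k\ge H$, we use Lemma 4.3. Here $q_r\ge H$ for $r\le m$, and $q_r\ge H\sqrt{n/r}$ for $r>m$. The failure probability is at most $CH^{-c}(L+\log H)$, which is below $1/4$ for large $C_1$.

If $k<H$, then $n\le k^2/u^2\le m$. Fix two suboptimal alternatives with values in $[-n^{-1/2},0]$. By (4.8), with probability at least $7/8$, both satisfy $X_j(i)\ge-(z+1)/\sqrt i$ for all $i\le n$. By (4.1), with probability at least $1-CLe^{-cz^2}\ge7/8$, every CEI stage up to $n$ has $\theta_b\le z\sqrt{2/N_b}$. One of the two alternatives is not the leader, and it satisfies (4.9). This proves the claim.

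By (4.9), $v_j\ge N_j^{-1/2}f(-4z)$. Using (2.1), at each such stage,

$$-\log v_w\le\min\{L,\tfrac12\log N_b\}+C_3\sqrt L. \tag{4.10}$$

Also, by (2.2), $\inf_iX_2(i)\ge-2$ with probability greater than $3/4$. Let $E$ be the event that both properties hold. Then $\mathbb P(E)\ge1/2$, and $E$ is independent of $S_1$.

Define $d>0$ by $d^2/2=L+1+2C_3\sqrt L$. Suppose that $E$ holds and $X_1(1)\le-2-d$. As long as mCEI agrees with the reference run, we have $\theta_b-\theta_1\ge d$. Therefore

$$-\log v_1\ge\frac{d^2}{2(1+1/N_b)}>\min\{L,\tfrac12\log N_b\}+C_3\sqrt L,$$

where we used $(\log N_b)/(2N_b)<1$. By (4.10), alternative 1 is not sampled. By induction, the two runs agree up to stage $n$, and alternative 1 never leads. This has probability at least

$$\tfrac12\Phi(-d-2-\Delta)\ge ue^{-C\sqrt L}.\qquad\square$$

### 4.3. Proof of Theorem 3.3

(i) Let $\mathcal F$ be the set of alternatives sampled finitely often. If some $b\in\mathcal F$ led infinitely often, then $\sum_jK_{b,j}\to\infty$, and (3.2) would force further samples of $b$. So the leader is eventually outside $\mathcal F$.

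Suppose that $\mathcal F\ne\emptyset$. The sample means are bounded, so $v_j$ is bounded away from zero on $\mathcal F$ and tends to zero off $\mathcal F$. Thus the challenger eventually belongs to $\mathcal F$, and is eventually never sampled. The right side of (3.2) then stays bounded while $N_b\to\infty$, which forces a sample of the challenger. This contradiction shows that $\mathcal F=\emptyset$. Consequently $b_t=1$ eventually, and $K_{1,j}=N_j-O(1)$.

Put $y_j=N_j/\lambda_j$ and $Y=(\sum_{j\ge2}y_j^2)^{1/2}$. At late stages, the square root of the right side of (3.2) is $Y+O(1)$. The difference $y_1-Y$ has bounded increments. It rises when alternative 1 is sampled and falls otherwise, so (3.2) keeps it bounded. Thus the ratios $\pi_j=y_j/y_1$ satisfy $\sum_{j\ge2}\pi_j^2\to1$.

Let $\psi_j(\pi)=(\mu_1-\mu_j)^2/(\lambda_j/\pi+\lambda_1)$, which is strictly increasing in $\pi$. By (2.1) and the strong law,

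$$-2\log v_j=(1+o(1))\,y_1\psi_j(\pi_j).$$

The ratios $\pi_j^*$ given by (1.1) satisfy $\sum_j(\pi_j^*)^2=1$, and $\psi_j(\pi_j^*)$ does not depend on $j$.

We finish with an oversampling argument of the type used in [13]. Fix $\delta>0$. If $\pi_j>\pi_j^*+\delta$ at a late stage, then some $i\geq2$ has $\pi_i<\pi_i^*-\delta'$, where $\delta'>0$ does not depend on the stage. Then $v_i>v_j$, so $j$ is not sampled. Now $j$ is sampled infinitely often, and $\pi_j$ rises only at those stages, by $o(1)$ each time. Hence $\limsup\pi_j\le\pi_j^*$ for every $j$. Together with $\sum_j\pi_j^2\to1$, this gives $\pi_j\to\pi_j^*$.

(ii) Let $D$ be the number of stages at which $b_t\ne1$ or $t<\tau$. We divide these stages into three groups.

The first group consists of those with $N_b\le\rho_b$, and includes all stages before $\tau$ with $b=1$. For a given $b$, at most $\rho_b$ of them sample the leader. When the challenger is sampled, $\sum_jK_{b,j}\le\sum_jK_{b,j}^2\le\rho_b^2$, and the first sum then increases by one. This happens at most $\rho_b^2+1$ times.

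At the remaining stages, $b\ne1$ and $\theta_b<h$, so $\min\{N_b,N_w\}\le\xi$ by Lemma 4.4. The second group consists of those at which $w$ is sampled or $N_b<N_w$. In either case the sampled alternative has at most $\xi$ samples. There are at most $M\xi$ such stages.

In the third group, a leader $b\ne1$ is sampled with $N_b<\sum_jK_{b,j}$. The number of these stages is at most the total number of challenger samples taken under suboptimal leaders. By the previous two counts, this is at most $M\xi+\sum_b(\rho_b^2+1)$.

Adding the three bounds,

$$D\le2M\xi+\sum_{b=1}^M(2\rho_b^2+\rho_b+2).$$

Since $\mathbb E\sqrt\xi\le C$ and $\mathbb E\rho_b^2\le C$, Markov's inequality gives $\mathbb P(D\ge y)\le C\sqrt{M/y}$. If the most frequent leader is incorrect, then $D\ge(n-M)/2$, which proves the first claim. The second follows from $\tau\le M+D$ and Lemma 4.5. □

## 5. Conclusion

Algorithms 3.1 and 3.2 use the same improvement criterion and have the same optimal limiting allocation, yet their budgets for a small error differ by a factor of order $M$. The loss in mCEI arises because samples spent on former leaders are counted in the balance test of the current one.

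Some questions remain. The constant $A$ in Theorem 3.1(ii) grows rapidly as $\varepsilon\to0$, and we have proved the sharp dependence $\varepsilon^{-2+o(1)}$ only in the slippage configuration. Our finite-budget bounds also assume a common known variance. Finally, Algorithm 3.2 does not give exponential decay under ties; by [10], no consistent procedure that converges to (1.1) can.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 4.1

(a) We may assume that $y\sqrt m\le1$. For $x\ge0$, let $T$ be the first time that $Y(i)=x+S(i)+yi$ is negative. Given $T=i$ and the earlier steps, $-Y(T)$ is the excess of a standard normal variable over a nonnegative level. It is therefore stochastically smaller than $|Z|$. Optional stopping of the martingale $e^{-2yY(i)}$ gives

$$e^{-2yx}\le\mathbb P(T<\infty)\,\mathbb Ee^{2y|Z|}\le\mathbb P(T<\infty)(1+Cy).$$

Thus $\mathbb P(T=\infty)\le Cy(1+x)$. Apply this at time $m$ with $x=(S(m)+ym)^+$, whose mean is at most $2\sqrt m$.

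(b) We may assume that $r\ge m$ is an integer. If $R^{(m)}>r$, then $\ell_m=\ell_r$. So, for some integer $x\ge1$, both $\ell_m\ge-x/\sqrt r$ and $\ell_r<-(x-1)/\sqrt r$ hold. The first event is increasing in the steps of $S$ and the second is decreasing. By Harris's inequality, (a) and (2.2),

$$\mathbb P(R^{(m)}>r)\le C\sqrt{m/r}\sum_{x\ge1}xe^{-(x-1)^2/2}.$$

(c) The event says that the bridge $S(i)-iS(m)/m$, $i\le m$, is nonnegative. Almost surely, exactly one cyclic shift of the first $m$ steps has this property [16]. The Gaussian bridge is independent of $S(m)$ and of all later steps. □

### A.2. Proof of Lemma 4.2

After adjusting the constants, we may take $r=2^\nu$. Divide the observations of each alternative into blocks. Block 0 is the first observation, and block $l\ge1$ consists of observations $2^{l-1}+1,\dots,2^l$.

While $\sum_iN_i^2\le Qr^2$, at most $4^{\nu-l+1}Q$ alternatives have started block $l$. When a block is started, its centered observations are standard normal and independent of the history. So its largest absolute partial sum exceeds $y2^{l/2}$ with conditional probability at most $2e^{-y^2/2}$.

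Take $y_l=x/8+3\sqrt{\nu-l}$. A union bound over $l\le\nu$, and over the first $\lfloor4^{\nu-l+1}Q\rfloor$ blocks of each level to be started, has total probability at most $CQe^{-x^2/128}$. Outside this event, every sum in the statement satisfies

$$|S_j(N_j(t))|\le\sum_{l\le\nu}y_l2^{l/2}\le(x/2+C')\sqrt r,$$

where $C'$ is an absolute constant. This proves the lemma for $x\ge2C'$. For smaller $x$, it holds after enlarging $C$. □

### A.3. Proof of Lemma 4.3

We may assume that every $q_r\ge1$. Fix $r$, and put $m_r=\min\{m,r\}$, $x=\sqrt{(\log q_r)/6}$ and $y=(x+1)/\sqrt r$. Call $j\ge2$ a *witness* if

$$X_j(i)\ge\frac x{\sqrt r}-\frac z{\sqrt i}\quad(i<m_r),\qquad X_j(i)>\frac x{\sqrt r}\quad(m_r\le i\le2r).$$

Embed $S$ in a Brownian motion $B$. Let $\Omega$ be the set of paths that are at least $-z\sqrt i$ at the integers $i<m_r$ and are positive on $[m_r,2r]$. By the arcsine law, the second requirement has probability $\pi^{-1}\arcsin\sqrt{m_r/(2r)}$. Its conditional probability given the steps of $S$ is increasing in those steps. Harris's inequality therefore gives $\mathbb P(B\in\Omega)\ge c\sqrt{m_r/r}$.

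Stopping $B$ at its first zero after $m_r$ shows that $\mathbb E(B(2r);B\in\Omega)\le\mathbb EB(m_r)^+\le\sqrt{m_r}$. Hence $\mathbb E(B(2r)\mid B\in\Omega)\le C\sqrt r$. By the Cameron–Martin formula and Jensen's inequality,

$$\mathbb P\big((B(s)-ys)_{s\le 2r}\in\Omega\big)=\mathbb E\big(e^{-yB(2r)-y^2r};B\in\Omega\big)\ge c\sqrt{m_r/r}\,e^{-3x^2}.$$

Each of the $k$ alternatives with $\mu_j\ge-n^{-1/2}\ge-r^{-1/2}$ is a witness with at least this probability, independently of the others. So there is no witness with probability at most $\exp(-c\sqrt{q_r})$. The event in (4.1) has probability at most $Cq_r^{-c}$. Exclude both events for every $r$.

Now consider a stage as in the statement, choose $r$ with $r\le N_b<2r$, and let $j$ be a witness for this $r$. Since (3.1) fails, $N_j\le N_b<2r$. Also $\theta_j\le\theta_b\le x/\sqrt r$. The second witness condition forces $N_j<m_r\le N_b$, and in particular $j\ne b$. The first condition then gives $\theta_b-\theta_j\le z/\sqrt{N_j}$. □

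### A.4. Proof of Lemma 4.4

Let $V$ be the minimum of $g(i^{-1/2},h-X_1(i))$ over those $i$ with $X_1(i)\le h$, and let $V=1$ if there are none. Put $\xi=\max\{\rho_1,V^{-2}\}$.

If $b\ne1$ and $\theta_b\le h$, then $\theta_1\le h$, and

$$V\le v_1\le v_w\le(\pi\min\{N_b,N_w\})^{-1/2}.$$

This gives the stated property. Since $\sqrt i\,(h-X_1(i))$ has law $\mathcal N(-h\sqrt i,1)$, (2.1) gives

$$\mathbb E\frac1V\le1+\sum_{i\ge1}\sqrt i\int_0^\infty\frac{\phi(y+h\sqrt i)}{f(-y)}\,dy\le1+C\sum_{i\ge1}\sqrt i\,e^{-h^2i/2}\int_0^\infty(1+y)^2e^{-hy}\,dy<\infty.$$

Finally, $\rho_1$ has an exponential tail. □

### A.5. Proof of Lemma 4.5

Outside an event of probability $Cn^{-3}$, we have $S_j(i)^2\le8i\log(ni)$ for all $i$ and $j$. Assume this. Then $|\theta_j-\mu_j|\le4\sqrt{(\log n)/N_j}$ up to stage $n$. For $j\ge2$ with $\rho_j\ge1$, we also have $(h-\mu_j)^2\rho_j\le8\log(n\rho_j)$. Therefore

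$$\rho_j\le C\log n,\qquad(\Delta-\mu_j)^2\rho_j\le C\log n. \tag{A.1}$$

Suppose that $\tau\le n/8$ and $j=b_n\ne1$. From stage $\tau$ onward $\theta_1>h$, so any suboptimal leader $b$ has $N_b\le\rho_b$. In particular, $N_j(t)\le\rho_j$ for all $t\le n$.

We claim that every suboptimal alternative sampled at a stage in $[\tau,n)$ has at most $C\log n$ samples. If $b\ne1$, the sampled alternative has at most $N_b\le\rho_b$ samples, and the claim follows from (A.1).

Suppose instead that $b=1$ and $w$ is sampled, so that $N_w\le N_1$. With $\sigma^2=1/N_1+1/N_j\ge1/n$, (A.1) gives $\theta_1-\theta_j\le C\sigma\sqrt{\log n}$. By (2.1),

$$n^{-C}\le v_j\le v_w\le\exp\big(-N_w(\theta_1-\theta_w)^2/4\big).$$

Since $\theta_1-\theta_w\ge\Delta-8\sqrt{(\log n)/N_w}$, it follows that $N_w\le C\log n$. This proves the claim.

By stage $n$, the suboptimal alternatives have thus received at most $\tau+CM\log n$ samples. For large $C_0$, this is at most $n/4$. Hence $N_1(n)\ge3n/4$, which contradicts (4.2). □
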